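\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\card}{card}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\title{Universal Glivenko-Cantelli Classes\\ and Synchronization by Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stationary Markov chain in a stationary ergodic environment on
a standard measurable space, whose transition kernels preserve a separable
uniformly bounded universal Glivenko-Cantelli class $\F$. We show that the
chain forgets the past of the environment almost surely, simultaneously
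for exponentially many test functions in $\F$. For random maps that
preserve $\F$, synchronization of stationary trajectories in probability
is therefore almost sure. Suppose that the maps and the functions in $\F$
are continuous on a compact metric space, that $\F$ separates points, and
that the maps act minimally and proximally. Then:
\begin{enumerate}
\item Under i.i.d.\ noise of full support, a function in $\F$ separates
two given trajectories by a fixed amount with exponentially small
probability.
\item Under any stationary ergodic noise of finite energy on a countable
alphabet, two given trajectories merge almost surely.
\end{enumerate}
No smoothness, moment or mixing condition is imposed. It follows, for
example, that products of an irreducible proximal family of invertible
matrices, driven by a noise as in 2, have an exponential gap between their
first two singular values.
\end{abstract}

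\section{Main results}
\label{sec:intro}

Let $(g_y)_{y\in E}$ be a family of maps of a space $X$ into itself, and
let $Y=(Y_n)_{n\in\mathbb{Z}}$ be a stationary noise with values in $E$.
The random iteration
$$
 W_{t,n}=g_{Y_n}\circ\cdots\circ g_{Y_{t+1}},\qquad W_n=W_{0,n}
$$
is said to \emph{synchronize} if trajectories $W_nx$ and $W_nx'$ that are
driven by the same noise approach each other. Almost sure synchronization
is usually obtained from the geometry of the maps: from a derivative and
its Lyapunov exponents, from an order, or from a metric that is contracted
on average. The aim of this paper is to show that this geometry can be
replaced by a condition from empirical process theory. It suffices that
the maps preserve a class of functions for which the uniform law of large
numbers holds under every distribution.

Throughout, $(X,\mathcal{X})$ and $E$ are standard measurable spaces, and
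$\F$ is a class of measurable functions $X\to[0,1]$ that is
\emph{separable}, that is, it has a countable subset that is dense for
pointwise convergence. (Separability is automatic for continuous functions
on a compact metric space.) The class is \emph{universal
Glivenko-Cantelli} if the empirical measures of every i.i.d.\ sequence in
$X$ converge a.s.\ uniformly over $\F$. We will use this property through
the following result of van Handel \cite[Theorem 1.3]{vH13}.

\begin{thm}
\label{thm:vh}
The class $\F$ is universal Glivenko-Cantelli if and only if, for every
probability measure $\lambda$ and $\varepsilon>0$, it is covered by
finitely many brackets $\{f:l\le f\le u\mbox{ pointwise}\}$ with $l,u$
measurable and $\lambda(u-l)\le\varepsilon$. Equivalently, $\F$ is totally
bounded in $L^1(\lambda)$ for every $\lambda$. Equivalently, there are no
$f_1,f_2,\ldots\in\F$ and $\alpha<\beta$ such that
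$\bigcap_{j\in I}\{f_j<\alpha\}\cap\bigcap_{j\notin I}\{f_j>\beta\}
\ne\varnothing$ for all $I\subseteq\mathbb{N}$.
\end{thm}

Our main result holds for random kernels as well as for random maps.

\begin{defn}
\label{defn:chain}
Let $Q_y(x,\cdot)$ be a transition kernel on $X$ that is jointly
measurable in $(y,x)$. A \emph{stationary chain in a random environment}
is a stationary process $(Y_n,X_n)_{n\in\mathbb{Z}}$ in $E\times X$ such
that $Y$ is ergodic and
$$
 \PP[X_n\in\cdot\,|\,Y,X_{n-1}]=Q_{Y_n}(X_{n-1},\cdot)\quad\mbox{a.s.}
$$
The class $\F$ is \emph{invariant} if $Q_yf\in\F$ for all $f\in\F$ and
$y\in E$. For maps, $Q_yf=f\circ g_y$.
\end{defn}

We write $\G_t=\sigma\{Y_k:k>t\}$ for the future of the environment after
time $t$.

\begin{thm}
\label{thm:main}
Let $(Y_n,X_n)$ be a stationary chain in a random environment, and let
$\F$ be an invariant universal Glivenko-Cantelli class. For every
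$\varepsilon>0$ there exists $c>0$ such that
$$
 \limsup_{n\to\infty}\,\max_{f\in\F_n}
 \big|\EE[f(X_n)|Y]-\EE[f(X_n)|\G_0]\big|\le\varepsilon\quad\mbox{a.s.}
$$
for any nonrandom sets $\F_n\subseteq\F$ with $\card\F_n\le e^{cn}$. In
particular, the difference converges to zero a.s.\ for every $f\in\F$.
\end{thm}

For a single function, convergence in probability holds without any
assumption on $\F$, by stationarity and the martingale convergence
theorem. The content of Theorem \ref{thm:main} lies in the almost sure
convergence and in the number of test functions. As $Y_n$ may be replaced
by $(Y_k)_{k\ge n}$, the kernels are allowed to depend on the entire
future. This is the structure of the signal of a hidden Markov model
conditionally on the observations, cf.\ \cite{vH09}.

Exponentially many test functions can locate a point with exponential
precision, provided that the space is finite-dimensional in the following
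sense.

\begin{defn}
The class $\F$ \emph{resolves} a metric $d$ on $X$ if there exist
$\gamma>0$ and $D<\infty$ with the following property. For each $0<r<1/2$
there is a set of at most $r^{-D}$ functions in $\F$ such that, whenever
$d(x,x')>r$, one of them satisfies $|f(x)-f(x')|\ge\gamma$.
\end{defn}

\begin{cor}
\label{cor:sync}
In the setting of Theorem \ref{thm:main}, suppose that
$X_n=g_{Y_n}(X_{n-1})$. Let $X_0'$ be a conditionally independent copy of
$X_0$ given $\G_0$, and let $X_n'=W_nX_0'$. The following are equivalent:
\begin{enumerate}
\item $f(X_0)$ is a.s.\ a function of $Y$ for every $f\in\F$.
\item $f(X_n)-f(X_n')\to0$ in probability for every $f\in\F$.
\item $f(X_n)-f(X_n')\to0$ a.s.\ for every $f\in\F$.
\end{enumerate}
If these hold and $\F$ resolves $d$, there exists $c>0$ such that a.s.\
$d(X_n,X_n')\le e^{-cn}$ for all large $n$.

Suppose in addition that $\F$ separates points, that $Y$ is i.i.d., and
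that $(X_0,(Y_k)_{k\le0})$ is independent of $\G_0$. If $\nu$ denotes the
law of $X_0$, then 1--3 are also equivalent to:
\begin{enumerate}
\setcounter{enumi}{3}
\item For every $A\in\mathcal{X}$ with $\nu(A)>0$ and every
$\varepsilon>0$, there exists $n$ such that
$\nu(W_n^{-1}A)>1-\varepsilon$ with positive probability.
\end{enumerate}
\end{cor}

Thus, if $\F$ resolves a metric, a stationary trajectory that is
determined by the noise is either determined by the \emph{future} of the
noise, or exponentially attracts other trajectories. A dichotomy of this
kind is known in smooth dynamics as an invariance principle. Here the maps
are merely measurable, and the noise is an arbitrary stationary ergodic
process. Condition 4 is the strong approximate transitivity of Jaworski
\cite{Jaw94}.

On a compact space we can say more. Synchronization from \emph{every} pair
of initial points can be read off from the deterministic dynamics.

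\begin{defn}
\label{defn:top}
Let $(X,d)$ be a compact metric space, let $E$ be Polish, and let
$(y,x)\mapsto g_y(x)$ be continuous. Denote by $S$ the semigroup generated
by the maps $g_y$ and the identity. It is \emph{minimal} if $Sx$ is dense
for every $x$, and \emph{proximal} if $\inf_{g\in S}d(gx,gx')=0$ for all
$x,x'$.

A noise $Y$ on a countable discrete alphabet $E$ has \emph{finite energy}
if, for every $k$ and every word $w\in E^k$,
$$
 \PP[(Y_1,\ldots,Y_k)=w\,|\,Y_j:j\notin\{1,\ldots,k\}]>0\quad\mbox{a.s.}
$$
\end{defn}

Finite energy is not a mixing condition. For example, any stationary
ergodic process on $E$ acquires it if each letter is independently
resampled from a fully supported law with an arbitrarily small
probability.

\begin{thm}
\label{thm:top}
In the setting of Definition \ref{defn:top}, let $S$ be minimal and
proximal, and let $\F\subseteq C(X)$ be an invariant universal
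Glivenko-Cantelli class that separates points. Let $\varepsilon>0$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item If $Y$ is i.i.d.\ and the law of $Y_1$ has full support, there exist
$C,c>0$ such that
$$
 \PP\big[|f(W_nx)-f(W_nx')|>\varepsilon\big]\le Ce^{-cn}
 \quad\mbox{for all }f\in\F,~x,x'\in X,~n\ge1.
$$
\item If $E$ is countable and discrete and $Y$ is stationary, ergodic and
of finite energy, there exists $c>0$ such that, for all $x,x'\in X$ and
$\F_n\subseteq\F$ with $\card\F_n\le e^{cn}$, a.s.
$$
 \max_{f\in\F_n}|f(W_nx)-f(W_nx')|\le\varepsilon
 \quad\mbox{for all large }n.
$$
\end{enumerate}
In both cases $d(W_nx,W_nx')\to0$ a.s.\ for all $x,x'$. If $\F$ resolves
$d$, there exists $c'>0$ such that, for all $x,x'$, a.s.\
$d(W_nx,W_nx')\le e^{-c'n}$ for all large $n$.
\end{thm}

Proximality is clearly necessary for synchronization. For the minimal
systems in Theorem \ref{thm:top} it is therefore the exact criterion,
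whatever the probabilities of the individual maps.

Invariant universal Glivenko-Cantelli classes are common. The monotone
functions $[0,1]\to[0,1]$ form such a class for all monotone maps,
continuous or not, and for all stochastically monotone kernels. The
continuous $[0,1]$-valued functions of variation at most two form such a
class for the homeomorphisms of the circle. Both classes resolve the usual
metric. More generally, let $S$ act on a compact metric space, and suppose
that it is \emph{tame} in the sense of topological dynamics, cf.\
\cite{Gla18}: no orbit $\{f\circ g:g\in S\}$ of a continuous function
contains an independent sequence as in Theorem \ref{thm:vh}. Then we can
take $\F=\{2^{-j}f_j\circ g:j\ge1,~g\in S\}$, where $(f_j)$ is dense in
$C(X,[0,1])$. This includes group actions on dendrites \cite{GM19} and on
compact median algebras of finite rank \cite{Meg26}. In projective space,
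Theorem \ref{thm:top} yields the following.

\begin{cor}
\label{cor:matrix}
Let $(A_y)_{y\in E}$ be a countable family in $GL_m(\mathbb{R})$,
$m\ge2$, that leaves no nonzero proper subspace invariant and generates a
semigroup that acts proximally on projective space. Let $Y$ be stationary,
ergodic and of finite energy. Then there exists $c>0$ such that a.s.\ the
two largest singular values satisfy
$$
 s_2(A_{Y_n}\cdots A_{Y_1})\le e^{-cn}\,s_1(A_{Y_n}\cdots A_{Y_1})
 \quad\mbox{for all large }n.
$$
In particular, the top Lyapunov exponent is simple if
$\EE\log^+\|A_{Y_1}^{\pm1}\|<\infty$.
\end{cor}

The assumptions of these results cannot simply be dropped. In Appendix
\ref{app:counter} we show that Theorem \ref{thm:main}, the implication
$1\Rightarrow3$ of Corollary \ref{cor:sync}, and both parts of Theorem
\ref{thm:top} fail for the coordinate functions on $\{0,1\}^{\mathbb{N}}$,
the prototype of a class that is not universal Glivenko-Cantelli, even for
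i.i.d.\ noise. We also show that distances need not decay exponentially if
$\F$ does not resolve the metric. The maximum over $\F_n$ cannot be
replaced by a supremum over $\F$: if the maps are invertible and their
inverses also preserve $\F$, then $\sup_{f\in\F}|f(W_nx)-f(W_nx')|$ does
not depend on $n$. Finally, Theorem \ref{thm:top} needs some assumption on
the noise, as a constant noise may select a rotation.

Let us compare with earlier work. For i.i.d.\ noise, synchronization goes
back to Dubins and Freedman \cite{DF66} for monotone maps, and to
Furstenberg \cite{Fur63} and Guivarc'h and Raugi \cite{GR85} for matrices.
Exponential contraction without moment assumptions is due to Malicet
\cite{Mal17} on the circle, to Gou\"ezel \cite{Gou22} in hyperbolic
spaces, and to P\'eneau \cite{Pen24} for matrices. On general compact
spaces, the results of \cite{GS23,BM24} start from a local contraction
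hypothesis, and \cite{MM18} concerns synchronization on average. For
dependent noise, invariance principles were proved by Ledrappier
\cite{Led86} for matrices, by Avila and Viana \cite{AV10} for
diffeomorphisms, and by Malicet \cite{Mal17} for homeomorphisms of the
circle, in each case by bounding an exponent in terms of an entropy.
Simplicity of Lyapunov exponents is known under a local product structure
\cite{AV07} and under related ergodicity conditions on the past and the
future \cite{BF14}. In their own settings these works give information
that we do not recover, such as contraction of whole neighborhoods, limit
theorems, or simplicity of the entire spectrum. What is new here is that
one combinatorial hypothesis suffices for almost sure and exponential
synchronization, and that it does so under such weak conditions on the
noise. We are not aware of Corollary \ref{cor:matrix} under finite energy
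alone.

The key observation of this paper is that a value $f(X_n)$ can be computed
from the state at \emph{any} earlier time $t$, by applying the function
$f\circ W_{t,n}$. This function belongs to $\F$ and depends only on the
noise after time $t$. It can therefore be bracketed under the conditional
law of $X_t$ given $\G_t$. That law is random, and its realizations may be
mutually singular, which is why we need brackets for \emph{every} measure.
Averaging over $t$ then turns a law of large numbers into a statement about
the single time $n$. The law of large numbers in question, Lemma
\ref{lem:select}, is a quantitative form of a blocking argument that goes
back to Conze \cite{Con73}. With time reversed, such arguments were
combined with bracketing by van Handel \cite{vH14} in the study of
decision strategies. The marked blocks in section \ref{sec:iid} are
modeled on the Schottky sets of \cite{Gou22}, although we need no pivoting.
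Lemma \ref{lem:open} is a version of Bourgain's theorem on small convex
combinations of open sets, cf.\ \cite{GGMS87}, and Lemma \ref{lem:conc} is
known for tame group actions, cf.\ \cite{Gla18}. We prove these lemmas in
the form that we need.

Theorem \ref{thm:main} and Corollary \ref{cor:sync} are proved in sections
\ref{sec:main} and \ref{sec:sync}. The two parts of Theorem \ref{thm:top}
are proved in sections \ref{sec:iid} and \ref{sec:energy}, and Corollary
\ref{cor:matrix} in section \ref{sec:matrix}. Appendix \ref{app:gc}
contains three consequences of Theorem \ref{thm:vh}, and Appendix
\ref{app:counter} contains the counterexamples. We write
$\osc(f,A)=\sup_Af-\inf_Af$, we denote the image of a measure $\theta$
under a map $g$ by $g\theta$, and $T$ is the shift $(TY)_n=Y_{n+1}$.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

We first show that a selection rule that looks only into the future cannot
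bias an ergodic average, even if exponentially many rules are tried.

\begin{lem}
\label{lem:select}
Let $Y$ be stationary and ergodic, let $Z^1,\ldots,Z^N$ be $[0,1]$-valued
measurable functions of $Y$, and let $Z^j_t=Z^j(T^tY)$. For every $\eta>0$
there exists $c>0$ with the following property. For each $n$, let $J_n$ be
a family of at most $e^{cn}$ sequences $(j_1,\ldots,j_n)$ of random indices
in $\{1,\ldots,N\}$, where $j_t$ is $\G_t$-measurable. Then
$$
 \limsup_{n\to\infty}\,\max_{j\in J_n}\left|\frac1n\sum_{t=1}^n
 \big\{Z_t^{j_t}-\EE[Z_t^{j_t}|\G_t]\big\}\right|\le\eta\quad\mbox{a.s.}
$$
\end{lem}

\begin{proof}
By martingale convergence, we can choose $K\ge1$ so that the variables
$\hat Z_t^j=\EE[Z_t^j|\G_{t-K}]$ satisfy
$\EE\sum_j|Z_0^j-\hat Z_0^j|\le\eta/2$. The ergodic theorem gives
\begin{equation}
\label{eq:approx}
 \lim_{n\to\infty}\frac1n\sum_{t=1}^n\sum_{j=1}^N|Z_t^j-\hat Z_t^j|
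 \le\frac\eta2\quad\mbox{a.s.}
\end{equation}
Fix $n\ge K$ and $j\in J_n$, and let
$D_t=\hat Z_t^{j_t}-\EE[Z_t^{j_t}|\G_t]$. Then $|D_t|\le1$, the variable
$D_t$ is $\G_{t-K}$-measurable, and $\EE[D_t|\G_t]=0$ as $j_t$ is
$\G_t$-measurable. Within each residue class modulo $K$, the $D_t$ are
therefore martingale differences when read in decreasing order of $t$.
Each class has at most $2n/K$ elements in $\{1,\ldots,n\}$. Applying
Azuma's inequality to each class yields
$$
 \PP\left[\left|\frac1n\sum_{t=1}^nD_t\right|>\frac\eta2\right]
 \le2Ke^{-\eta^2n/16K}.
$$
Let $c=\eta^2/32K$. The result follows from a union bound over $J_n$, the
Borel-Cantelli lemma, and \eqref{eq:approx}.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose stationary versions of the regular conditional probabilities
$$
 \theta_t=\PP[X_t\in\cdot\,|Y],\qquad\lambda_t=\PP[X_t\in\cdot\,|\G_t].
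$$
For $f\in\F$ and $t\le n$, define
$f_{t,n}=Q_{Y_{t+1}}\cdots Q_{Y_n}f$. This is a $\G_t$-measurable random
function, and it belongs to $\F$ by invariance. As
$\theta_n=\theta_{n-1}Q_{Y_n}$ a.s., we have
\begin{equation}
\label{eq:anytime}
 \theta_n(f)=\theta_t(f_{t,n})\quad\mbox{a.s.\ for every }t\le n.
\end{equation}
We will also use that $\EE[\theta_t(h)|\G_t]=\lambda_t(h)$ for every
bounded random function $h(\omega,x)$ that is
$\G_t\otimes\mathcal{X}$-measurable.

Fix $\varepsilon>0$. Apply Lemma \ref{lem:random} to the law of
$\lambda_0$, and write $l_t^j=l^j(\lambda_t,\cdot)$ and
$u_t^j=u^j(\lambda_t,\cdot)$ for $j=1,\ldots,N$. These $\G_t$-measurable
brackets cover $\F$, and by the ergodic theorem
\begin{equation}
\label{eq:width}
 \lim_{n\to\infty}\frac1n\sum_{t=1}^n\max_j\lambda_t(u_t^j-l_t^j)
 \le\varepsilon\quad\mbox{a.s.}
\end{equation}
Given $f$ and $n$, let $j_t$ be the smallest $j$ such that
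$l_t^j\le f_{t,n}\le u_t^j$ holds $\lambda_t$-almost everywhere. Then
$j_t$ is $\G_t$-measurable. The set of $x$ where these inequalities fail
is $\lambda_t$-null, and therefore a.s.\ $\theta_t$-null. Averaging
\eqref{eq:anytime} over $t$ yields
\begin{equation}
\label{eq:sandwich}
 \frac1n\sum_{t=1}^n\theta_t(l_t^{j_t})\le\theta_n(f)\le
 \frac1n\sum_{t=1}^n\theta_t(u_t^{j_t})\quad\mbox{a.s.}
\end{equation}

Apply Lemma \ref{lem:select} with $\eta=\varepsilon$ to the variables
$\theta_0(l_0^j)$, and again to the variables $\theta_0(u_0^j)$. Let $c$
be the smaller of the two constants, and let $\card\F_n\le e^{cn}$. Then
we may replace $\theta_t$ by $\lambda_t$ on both sides of
\eqref{eq:sandwich}, with an error that is asymptotically at most
$\varepsilon$, uniformly over $f\in\F_n$. The two resulting averages
enclose the quantity
$$
 A_n(f)=\frac1n\sum_{t=1}^n\lambda_t(f_{t,n}),
$$
and their difference is controlled by \eqref{eq:width}. Consequently
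$$
 \limsup_{n\to\infty}R_n\le2\varepsilon\quad\mbox{a.s.},\qquad
 R_n:=\max_{f\in\F_n}|\theta_n(f)-A_n(f)|.
$$
But $A_n(f)$ is $\G_0$-measurable, and
$\EE[f(X_n)|\G_0]=\EE[\theta_n(f)|\G_0]$. Thus
$$
 \max_{f\in\F_n}\big|\theta_n(f)-\EE[f(X_n)|\G_0]\big|
 \le R_n+\EE[R_n|\G_0].
$$
As $R_n\le1$, the conditional Fatou lemma shows that the limit superior of
the right side is a.s.\ at most $4\varepsilon$. It remains to rescale
$\varepsilon$.
\end{proof}

\section{Proof of Corollary \ref{cor:sync}}
\label{sec:sync}

\subsection{$1\Rightarrow3\Rightarrow2\Rightarrow1$}

Under condition 1 we have $\EE[f(X_n)|Y]=f(X_n)$. Theorem \ref{thm:main}
then states that
$$
 \limsup_{n\to\infty}\max_{f\in\F_n}
 \big|f(W_nX_0)-\EE[f(X_n)|\G_0]\big|\le\varepsilon\quad\mbox{a.s.}
$$
This event is determined by $(X_0,(Y_k)_{k\ge1})$, which has the same law
as $(X_0',(Y_k)_{k\ge1})$. The same bound therefore holds for $X_0'$, and
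$$
 \limsup_{n\to\infty}\max_{f\in\F_n}|f(X_n)-f(X_n')|\le2\varepsilon
 \quad\mbox{a.s.}
$$
Taking $\F_n=\{f\}$ gives condition 3. If $\F$ resolves $d$, take
$\varepsilon=\gamma/3$, and let $\F_n$ be the resolving set for
$r=e^{-cn/D}$. Then a.s.\ $d(X_n,X_n')\le e^{-cn/D}$ for all large $n$.

The implication $3\Rightarrow2$ is trivial. For $2\Rightarrow1$, note that
stationarity and Jensen's inequality give
$$
 \EE\big|f(X_0)-\EE[f(X_0)|\G_{-n}]\big|=
 \EE\big|f(X_n)-\EE[f(X_n)|\G_0]\big|\le\EE|f(X_n)-f(X_n')|,
$$
and let $n\to\infty$.

\subsection{$1\Leftrightarrow4$}

A countable dense subset of $\F$ separates points, and hence generates
$\mathcal{X}$. Condition 1 thus means that $X_0$ is a.s.\ a function of
$Y$. In that case $\nu(W_{-n,0}^{-1}A)=\PP[X_0\in A|\G_{-n}]$ converges
a.s.\ to $\mathbf{1}_A(X_0)$, which yields condition 4.

For the converse, fix $f\in\F$ and $\varepsilon>0$, and define
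$$
 \Delta(\theta)=\iint|f(x)-f(x')|\,\theta(dx)\,\theta(dx').
$$
For any map $g$ and measurable set $A$, we clearly have
\begin{equation}
\label{eq:spread}
 \Delta(g\theta)\le\osc(f\circ g,A)+2\theta(X\backslash A).
\end{equation}
Let $\theta_n=\PP[X_n\in\cdot\,|Y]=W_n\theta_0$, and note that $\theta_0$
is independent of $\G_0$. Choose a partition as in Lemma
\ref{lem:partition} for the measure $\nu$. For every realization of the
noise, some cell $A$ with $\nu(A)>0$ satisfies
\begin{equation}
\label{eq:goodcell}
 \liminf_{n\to\infty}\frac1n\sum_{t=1}^n\osc(f\circ W_t,A)\le\varepsilon.
\end{equation}
The oscillations are universally measurable functions of $(Y_k)_{k\ge1}$.
Fix a cell $A$ with $\nu(A)>0$ for which \eqref{eq:goodcell} has positive
probability. As $\EE[\theta_0(A)|\G_{-n}]=\nu(W_{-n,0}^{-1}A)$, condition 4
implies that $\theta_0(A)>1-\varepsilon$ with positive probability. These
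two events are independent, so they occur together with positive
probability. On the other hand,
$\frac1n\sum_{t\le n}\Delta(\theta_t)\to\EE\Delta(\theta_0)$ a.s.\ by the
ergodic theorem. Thus \eqref{eq:spread} gives
$\EE\Delta(\theta_0)\le3\varepsilon$. As $\varepsilon$ was arbitrary, $f$
is a.s.\ constant under $\theta_0$, which is condition 1.

\section{Proof of Theorem \ref{thm:top}(a)}
\label{sec:iid}

In this section and the next, the standing assumptions of Theorem
\ref{thm:top} are in force. For a word $w=(y_1,\ldots,y_k)$ we write
$g_w=g_{y_k}\circ\cdots\circ g_{y_1}$. We begin by showing that measures
can be moved into any open set.

\begin{lem}
\label{lem:conc}
For every probability measure $\theta$ and nonempty open set $V$, we have
$\sup_{g\in S}\theta(g^{-1}V)=1$.
\end{lem}

\begin{proof}
We first claim that any finite set $\{x_1,\ldots,x_r\}$ is mapped into any
nonempty open set by some $g\in S$. The orbit closure of
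$(x_1,\ldots,x_r)$ in $X^r$ is compact and $S$-invariant. Choose a point
in it with the least number of distinct coordinates. If two of its
coordinates were distinct, proximality and compactness would produce a
point with fewer. Thus the orbit closure meets the diagonal. By minimality
it contains the diagonal, which proves the claim.

Fix $x_0\in V$. As $\F$ separates points and $X$ is compact, there exist
$f_1,\ldots,f_m\in\F$ and $\delta>0$ such that
$h:=\sum_i|f_i-f_i(x_0)|\ge\delta$ outside $V$. Given $\eta>0$, choose a
partition as in Lemma \ref{lem:partition} for $\theta$ and $\eta$, and
choose one point in each cell. Let $g\in S$ map all these points into
$\{h<\eta\}$. As $f_i\circ g\in\F$, we obtain
$\theta(h\circ g)\le(m+1)\eta$. Therefore
$\theta(g^{-1}V)\ge1-(m+1)\eta/\delta$.
\end{proof}

Let $\mu$ be the law of $Y_1$. We may assume that $E$ contains an isolated
letter $*$ with $g_*=\mathrm{id}$ and $\mu(\{*\})>0$. Indeed, adjoin such
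a letter with probability $1/2$. With probability at least $1/(2n+1)$,
exactly $n$ of the first $2n$ letters differ from $*$. Conditionally on
this event, the new iteration at time $2n$ has the law of $W_n$. An
exponential bound for the new iteration thus implies one for the original
iteration. The extra letter allows us to pad words to a common length.

The next lemma provides two random words. The first sends any given point
into a fixed set $V$, and the second moves $V$ to a place where any given
function is nearly constant.

\begin{lem}
\label{lem:blocks}
There exist a closed set $V\subseteq X$, an integer $L$, a constant
$0<\alpha<1$, and probability measures $\rho,\tau$ on $E^L$ with
$\alpha\rho\le\mu^{\otimes L}$ and $\alpha\tau\le\mu^{\otimes L}$, such
that
$$
 \tau\{b:g_bx\notin V\}\le\tfrac18\quad\mbox{for all }x\in X,\qquad
 \rho\{a:\osc(f\circ g_a,V)>\varepsilon\}\le\tfrac18
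 \quad\mbox{for all }f\in\F.
$$
\end{lem}

\begin{proof}
By Lemma \ref{lem:open}, there are nonempty open sets $V_1,\ldots,V_N$
such that each $f\in\F$ has oscillation greater than $\varepsilon$ on at
most $N/8$ of them. Fix $x_0\in X$. By minimality, there are words $a_i$
and a closed ball $V$ around $x_0$ with $g_{a_i}V\subseteq V_i$ for all
$i$.

Choose a continuous function $\varphi:X\to[0,1]$ that vanishes outside $V$
and equals one near $x_0$. Lemma \ref{lem:conc} gives
$\sup_{g\in S}\theta(\varphi\circ g)=1$ for every probability measure
$\theta$. Hence the convex hull of $\{\varphi\circ g:g\in S\}$ meets the
open convex set $\{h\in C(X):\min h>7/8\}$. For otherwise, the Hahn-Banach
theorem would yield a probability measure with
$\theta(\varphi\circ g)\le7/8$ for all $g$. We obtain finitely many words
$b_j$ and weights $p_j\ge0$, $\sum_jp_j=1$, such that
\begin{equation}
\label{eq:hb}
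 \sum_jp_j\,\varphi(g_{b_j}x)>\tfrac78\quad\mbox{for all }x\in X.
\end{equation}

Pad all these words to the same length $L$. By continuity and compactness,
the inclusions $g_{a_i}V\subseteq V_i$ and the inequality \eqref{eq:hb}
persist when $a_i$ and $b_j$ vary in open neighborhoods
$O_i,O_j'\subseteq E^L$. These have positive measure, as $\mu$ has full
support. It suffices to take
$\rho=\frac1N\sum_i\mu^{\otimes L}(\,\cdot\,|O_i)$ and
$\tau=\sum_jp_j\,\mu^{\otimes L}(\,\cdot\,|O_j')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}(a)]
Divide $Y_1,\ldots,Y_n$ into $\lfloor n/2L\rfloor$ blocks of length $2L$
and a remainder. As $\mu^{\otimes2L}\ge\alpha^2\,\tau\otimes\rho$, we can
generate the noise as follows. Mark each block independently with
probability $\alpha^2$. Fill each marked block with a word $b$ of law
$\tau$, followed by an independent word $a$ of law $\rho$. Fill the other
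blocks independently from the residual law.

Condition on the marks and on all letters outside the marked blocks. Let
$M$ be the number of marked blocks, and let $t_1<\cdots<t_M$ be the times
at which their words $b$ end. Consider the events
$$
 B_i=\{W_{t_i}x\notin V\},\qquad B_i'=\{W_{t_i}x'\notin V\},\qquad
 A_i=\{\osc(f\circ W_{t_i,n},V)>\varepsilon\}.
$$
If for some $i$ none of these three events occurs, then
$|f(W_nx)-f(W_nx')|\le\varepsilon$.

Given the letters that precede the $i$th marked block, each of $B_i$ and
$B_i'$ has probability at most $1/8$. Given the letters that follow this
block, $A_i$ has probability at most $1/8$, because
$f\circ W_{t_i+L,n}\in\F$. We can therefore apply the Azuma-Hoeffding
inequality to $(B_i)$ and $(B_i')$ forward in time, and to $(A_i)$
backward in time. For each of the three sequences, the probability that at
least $M/3$ of its events occur is at most
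$e^{-2M(1/3-1/8)^2}\le e^{-M/12}$. It follows that
$$
 \PP\big[|f(W_nx)-f(W_nx')|>\varepsilon\big]\le3\,\EE e^{-M/12}
 =3\big(1-\alpha^2(1-e^{-1/12})\big)^{\lfloor n/2L\rfloor}.\qedhere
$$
\end{proof}

For every $r>0$, compactness provides finitely many functions in $\F$ and
$\varepsilon>0$ such that any two points at distance at least $r$ are
separated by more than $\varepsilon$ by one of them. Thus (a) implies that
\begin{equation}
\label{eq:dist}
 \sup_{x,x'}\PP[d(W_nx,W_nx')\ge r]\to0\quad\mbox{exponentially fast},
\end{equation}
so that $d(W_nx,W_nx')\to0$ a.s. A union bound shows that (a) also implies
the conclusion of (b), with $c/2$ in place of $c$. That conclusion, in
turn, gives $d(W_nx,W_nx')\to0$ by the same choice of functions, and gives
exponential decay when $\F$ resolves $d$ as in section \ref{sec:sync}. The
last assertions of Theorem \ref{thm:top} thus follow from (a) and (b).

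\section{Proof of Theorem \ref{thm:top}(b)}
\label{sec:energy}

Now let $E$ be countable, and let $Y$ be the coordinate process on
$\Omega=E^{\mathbb{Z}}$ under a stationary ergodic law $\PP$ of finite
energy. For $w\in E^k$, denote by $R_w\omega$ the sequence obtained by
overwriting the coordinates $-k+1,\ldots,0$ of $\omega$ with $w$. Finite
energy will be used in the following form: if $\PP(\Omega_0)=1$, then
a.e.\ $\omega$ satisfies $R_w\omega\in\Omega_0$ for all $w\in E^k$.

We will construct a stationary trajectory, show that it attracts every
point along a set of times of density one, and then remove the exceptional
times using Lemma \ref{lem:select}.

\subsection{A stationary trajectory}

As finite energy only allows us to overwrite words, we need a version of
Lemma \ref{lem:conc} in which the length of the word is prescribed.

\begin{lem}
\label{lem:length}
Let $V$ be a nonempty open set and $\eta>0$. For all sufficiently large
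$k$, every probability measure $\theta$ admits a word $w\in E^k$ with
$\theta(g_w^{-1}V)>1-\eta$.
\end{lem}

\begin{proof}
In this proof only, let $W_k$ be driven by an i.i.d.\ noise that charges
every letter. The resulting Markov chain is Feller and has an invariant
law $\nu$. The support of $\nu$ is $S$-invariant, so it is all of $X$. Let
$\varphi:X\to[0,1]$ be continuous, vanish outside $V$, and equal one on a
nonempty open set. Then $p:=\nu(\varphi=1)>0$. If no word of length $k$
works for $\theta$, then $\theta(\varphi\circ W_k)\le1-\eta$ surely, so
that
$$
 p\eta\le\iint\EE|\varphi(W_kx')-\varphi(W_kx)|\,\nu(dx')\,\theta(dx).
$$
By \eqref{eq:dist}, the right side tends to zero uniformly in $\theta$.
\end{proof}

Call a random probability measure $\theta(\omega)$ on $X$ \emph{causal} if
it is a function of $(\omega_k)_{k\le0}$, and if
$\theta(T\omega)=g_{\omega_1}\theta(\omega)$ a.s. We write
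$\theta_n=\theta\circ T^n$.

\begin{lem}
\label{lem:dirac}
Every causal measure is a.s.\ a point mass, and any two causal measures
agree a.s.
\end{lem}

\begin{proof}
Let $\theta$ be causal. Fix $f\in\F$ and $\eta>0$, and define $\Delta$ as
in \eqref{eq:spread}. Choose $V_1,\ldots,V_N$ as in Lemma \ref{lem:open}
for $\eta$, and choose $k$ so that Lemma \ref{lem:length} applies to every
$V_i$. Let $\Omega_0$ be the event of probability one on which
$\theta_t=W_{-k,t}\theta_{-k}$ for all $t\ge1$ and
$\frac1n\sum_{t\le n}\Delta(\theta_t)\to\EE\Delta(\theta)$. Fix $\omega$
such that $R_w\omega\in\Omega_0$ for all $w\in E^k$.

As $f\circ W_t(\omega)\in\F$ for every $t$, there exists $i$ such that
$$
 \liminf_{n\to\infty}\frac1n\sum_{t=1}^n\osc(f\circ W_t(\omega),V_i)
 \le\eta.
$$
Choose $w\in E^k$ so that $g_w\theta_{-k}(\omega)$ gives mass greater than
$1-\eta$ to $V_i$. Overwriting changes neither $\theta_{-k}$ nor $W_t$, so
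$\theta_t(R_w\omega)=W_t(\omega)g_w\theta_{-k}(\omega)$. Now
\eqref{eq:spread} yields $\EE\Delta(\theta)\le3\eta$. As $\eta$ was
arbitrary and a countable subset of $\F$ separates points, $\theta$ is
a.s.\ a point mass. For uniqueness, note that the average of two causal
measures is causal.
\end{proof}

\begin{lem}
\label{lem:density}
There exists a causal measure $\delta_\xi$. If $\xi_t=\xi\circ T^t$, then
for every $x\in X$
$$
 \frac1n\sum_{t=1}^nd(W_tx,\xi_t)\to0\quad\mbox{a.s.}
$$
\end{lem}

\begin{proof}
Let $z,z'$ be measurable $X$-valued functions of $(Y_k)_{k\le0}$, and
define the empirical measures
$$
 M_n=\frac1n\sum_{t=1}^n\delta_{(T^tY,\,W_tz,\,W_tz')}
 \quad\mbox{on }\Omega\times X^2.
$$
Their first marginals converge weakly to $\PP$ a.s., so $(M_n)$ is a.s.\
relatively compact. Any limit point $M$ is invariant under the continuous
map $(\omega,x,x')\mapsto(T\omega,g_{\omega_1}x,g_{\omega_1}x')$. Hence
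$M=\PP(d\omega)\Theta_\omega(dx,dx')$ with
$\Theta_{T\omega}=(g_{\omega_1}\times g_{\omega_1})\Theta_\omega$ for
a.e.\ $\omega$. We claim that a.s., for every limit point, $\Theta$ has a
version that is measurable with respect to
$\mathcal{H}=\sigma\{\omega_k:k\le0\}$.

Let $\chi$ and $\psi$ be indicators of cylinders in the nonpositive and in
the positive coordinates, respectively, and let $\varphi$ belong to a
countable dense subset of $C(X^2)$. Put $\bar\psi=\EE[\psi|\mathcal{H}]$.
The bounded variables
$$
 \chi(T^tY)\,\varphi(W_tz,W_tz')\,(\psi-\bar\psi)(T^tY)
$$
have conditional mean zero given $(Y_k)_{k\le t}$, and are determined by
$(Y_k)_{k\le t+m}$ for a fixed $m$. Splitting into residue classes modulo
$m$ and using Azuma's inequality, we find that their averages tend to zero
a.s. The bounded continuous functions
$\bar\psi_r=\EE[\psi|\omega_{-r},\ldots,\omega_0]$ converge to $\bar\psi$
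in $L^1(\PP)$. By the ergodic theorem applied to $|\bar\psi-\bar\psi_r|$,
a.s.\ every limit point satisfies
$$
 \left|\int\chi\varphi\,(\psi-\bar\psi_r)\,dM\right|
 \le\|\varphi\|_\infty\,\EE|\bar\psi-\bar\psi_r|
$$
for all of the countably many choices of $\chi,\psi,\varphi,r$. Letting
$r\to\infty$ gives
$$
 \EE[\chi\psi\,\Theta(\varphi)]=\EE[\chi\bar\psi\,\Theta(\varphi)]
 =\EE\big[\chi\psi\,\EE[\Theta(\varphi)|\mathcal{H}]\big],
$$
where $M$ is held fixed in the expectations. As the cylinders determine
measures on $\Omega$, we have
$\Theta(\varphi)=\EE[\Theta(\varphi)|\mathcal{H}]$, and the claim follows.

Both marginals of $\Theta$ are therefore causal. In particular, a causal
measure exists. By Lemma \ref{lem:dirac} it is a point mass $\delta_\xi$,
and every $\Theta$ as above is concentrated on the diagonal. Thus
$\frac1n\sum_{t\le n}d(W_tz,W_tz')\to0$ a.s. It remains to take $z=x$ and
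$z'=\xi$.
\end{proof}

\subsection{Removing the exceptional times}

\begin{lem}
\label{lem:support}
For every nonempty open set $U$, we have $\PP[\xi\in U|\G_0]>0$ a.s.
\end{lem}

\begin{proof}
Let $B\in\G_0$ be the event that the conditional probability vanishes.
Then $B\cap\{\xi\in U\}$ is a null set. Choose $k$ as in Lemma
\ref{lem:length} for $U$ and $\eta=1/2$. For a.e.\ $\omega$ and all
$w\in E^k$, the sequence $R_w\omega$ avoids this null set and satisfies
$\xi(R_w\omega)=g_w\xi_{-k}(\omega)$. For some $w$ we have
$g_w\xi_{-k}(\omega)\in U$, so that $R_w\omega\notin B$. As $B$ depends
only on the positive coordinates, $\omega\notin B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}(b)]
Choose $V_1,\ldots,V_N$ as in Lemma \ref{lem:open} for $\varepsilon$.
Choose nonempty open sets $U_i$ and $\delta>0$ such that $V_i$ contains
the $\delta$-neighborhood of $U_i$. By Lemma \ref{lem:support},
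$$
 p:=\EE\Big[\min_{i\le N}\PP[\xi\in U_i|\G_0]\Big]>0.
$$
Let $c$ be the constant of Lemma \ref{lem:select} for the variables
$Z^i=\mathbf{1}_{U_i}(\xi)$ and $\eta=p/2$.

For $f\in\F_n$ and $t\le n$, let $j_t$ be the smallest $i$ such that
$\osc(f\circ W_{t,n},V_i)\le\varepsilon$. This index exists because
$f\circ W_{t,n}\in\F$, and it is $\G_t$-measurable. By Lemma
\ref{lem:select} and the ergodic theorem, the following holds a.s.\ for
all large $n$: for every $f\in\F_n$, there are at least $pn/3$ times
$t\le n$ at which $\xi_t\in U_{j_t}$. By Lemma \ref{lem:density}, both
$W_tx$ and $W_tx'$ are within distance $\delta$ of $\xi_t$ for all but
$o(n)$ times $t\le n$. For large $n$, each $f\in\F_n$ therefore admits a
time $t\le n$ at which $W_tx,W_tx'\in V_{j_t}$. Applying $f\circ W_{t,n}$
gives $|f(W_nx)-f(W_nx')|\le\varepsilon$.
\end{proof}

\section{Proof of Corollary \ref{cor:matrix}}
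\label{sec:matrix}

Endow projective space with the metric $d(x,x')=|x\wedge x'|/|x||x'|$, and
let $X$ be a minimal nonempty closed invariant subset. The action on $X$
is minimal and proximal. Let $\F$ consist of the continuous functions
$$
 f(x)=\min\{1,|Ax|^2/|Bx|^2\},
$$
where $A$ and $B$ are $m\times m$ matrices and $B$ is invertible. This
class is invariant. Its subgraphs $\{(x,t):t<1,~t|Bx|^2<|Ax|^2\}$ are cut
out by positivity sets of a finite-dimensional space of polynomials, and
thus form a Vapnik-Chervonenkis class. Hence $\F$ is universal
Glivenko-Cantelli \cite{Dud99}.

For a unit vector $v$, the choice $A=2r^{-1}(I-vv^{\mathsf T})$, $B=I$
gives $f(x)=\min\{1,4d(x,v)^2/r^2\}$. If $d(x,x')>r$ and $d(x,v)\le r/4$,
then $f(x)\le1/4$ and $f(x')=1$. Letting $v$ range over an $r/4$-net shows
that $\F$ resolves $d$, and in particular separates points.

The span of $X$ is invariant, so $X$ contains a basis $x_1,\ldots,x_m$ of
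unit vectors. Write $W_n=A_{Y_n}\cdots A_{Y_1}$. The vectors
$x_i\wedge x_j$, $i<j$, form a basis of $\bigwedge^2\mathbb{R}^m$, so there
is a constant $C$ such that
$$
 s_1(W_n)s_2(W_n)\le C\max_{i<j}|W_nx_i\wedge W_nx_j|
 \le C\,s_1(W_n)^2\max_{i<j}d(W_nx_i,W_nx_j).
$$
The last maximum decays exponentially a.s.\ by Theorem \ref{thm:top}. This
completes the proof.

\appendix

\section{Brackets, partitions and open sets}
\label{app:gc}

In this appendix, $\F$ is universal Glivenko-Cantelli. We denote by
$\mathcal{P}(X)$ the standard space of probability measures on $X$. The
first lemma states that brackets can be chosen measurably.

\begin{lem}
\label{lem:random}
Let $\Lambda$ be a probability measure on $\mathcal{P}(X)$ and
$\varepsilon>0$. There exist $N$ and measurable functions
$l^j,u^j:\mathcal{P}(X)\times X\to[0,1]$, $l^j\le u^j$, $j=1,\ldots,N$,
such that the brackets $[l^j(\lambda,\cdot),u^j(\lambda,\cdot)]$ cover $\F$
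for every $\lambda$, and
$$
 \int\max_j\lambda\big(u^j(\lambda,\cdot)-l^j(\lambda,\cdot)\big)\,
 \Lambda(d\lambda)\le\varepsilon.
$$
\end{lem}

\begin{proof}
Let $\F_0\subseteq\F$ be countable and pointwise dense. For nonempty
$H\subseteq\F_0$, put $l_H=\inf_{f\in H}f$ and $u_H=\sup_{f\in H}f$. These
functions are jointly measurable in $(H,x)\in2^{\F_0}\times X$. If
$H_1\cup\cdots\cup H_N=\F_0$, then the brackets $[l_{H_j},u_{H_j}]$ cover
$\F$, as their union is pointwise closed. The set $\Gamma_N$ of all
$(\lambda,H_1,\ldots,H_N)$ with nonempty $H_j$ that cover $\F_0$ and
satisfy $\lambda(u_{H_j}-l_{H_j})\le\varepsilon/2$ for every $j$ is Borel.
By Theorem \ref{thm:vh}, the projections of $\Gamma_N$ increase to
$\mathcal{P}(X)$. Choose $N$ so that the projection has $\Lambda$-measure
at least $1-\varepsilon/2$. The Jankov-von Neumann theorem \cite[Theorem
18.1]{Kec95} provides a universally measurable section
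$\lambda\mapsto(H_j(\lambda))_{j\le N}$ of $\Gamma_N$ over its projection.
This section is Borel on a Borel subset of the same $\Lambda$-measure.
Outside that subset, let $H_j(\lambda)=\F_0$ for all $j$. The functions
$l_{H_j(\lambda)}$ and $u_{H_j(\lambda)}$ have the desired properties.
\end{proof}

\begin{lem}
\label{lem:partition}
For every probability measure $\lambda$ and $\varepsilon>0$, there is a
finite measurable partition $\pi$ of $X$ such that
$\sum_{A\in\pi}\lambda(A)\osc(f,A)\le\varepsilon$ for all $f\in\F$.
\end{lem}

\begin{proof}
Cover $\F$ by finitely many brackets $[l,u]$ with values in $[0,1]$ and
$\lambda(u-l)\le\varepsilon/3$. Choose $\pi$ so that all their endpoints
have oscillation at most $\varepsilon/3$ on each cell. If $l\le f\le u$,
then $\osc(f,A)\le u(x)-l(x)+2\varepsilon/3$ for every $x\in A\in\pi$. Now
integrate.
\end{proof}

For continuous functions there is a topological counterpart, which does
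not refer to a measure.

\begin{lem}
\label{lem:open}
Let $X$ be a compact metric space and $\F\subseteq C(X)$. For every
$\varepsilon>0$, there exist nonempty open sets $V_1,\ldots,V_N$, not
necessarily distinct, such that
$$
 \frac1N\sum_{i=1}^N\osc(f,V_i)\le\varepsilon\quad\mbox{for all }f\in\F.
$$
\end{lem}

\begin{proof}
Suppose not. We construct nonempty open sets $V_s$, $s\in\{-1,1\}^k$,
starting with $V_\varnothing=X$. Given the sets of level $k$, choose
$f_k\in\F$ with $2^{-k}\sum_s\osc(f_k,V_s)>\varepsilon$. By continuity, we
can choose nonempty open sets $V_{s,1}$ and $V_{s,-1}$ of diameter at most
$2^{-k}$, whose closures lie in $V_s$, such that
$$
 \inf_{V_{s,1}}f_k-\sup_{V_{s,-1}}f_k\ge\osc(f_k,V_s)-\varepsilon/2.
$$
Let $r_1,r_2,\ldots$ be independent symmetric signs, and let $\zeta$ be
the unique point of $\bigcap_kV_{r_1,\ldots,r_k}$. Then
$\EE[r_{k+1}f_k(\zeta)]\ge\varepsilon/4$ for every $k$. On the other hand,
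$\EE[r_kf(\zeta)]\to0$ for each $f\in\F$ by Bessel's inequality. This
convergence is uniform over $\F$, because $\F$ is totally bounded in $L^1$
of the law of $\zeta$ by Theorem \ref{thm:vh}. We have reached a
contradiction.
\end{proof}

\section{Counterexamples}
\label{app:counter}

In both examples $X=\{0,1\}^{\mathbb{N}}$ with
$d(x,x')=\sum_{j\ge1}2^{-j}|x_j-x_j'|$. The noise is i.i.d.\ with full
support on a countable alphabet, and so has finite energy. We write
$\mathbf{0}$ and $\mathbf{1}$ for the two constant sequences.

\subsection{An example without the Glivenko-Cantelli property}

Let $E=\{0,1,c_1,c_2,\ldots\}$, and define
$$
 g_0x=(0,x_1,x_2,\ldots),\qquad g_1x=(1,x_1,x_2,\ldots),\qquad
 g_{c_k}x=(x_k,x_1,x_2,\ldots).
$$
Give the letters $0$ and $1$ probability $1/4$ each, and the letter $c_k$
probability $1/(2k(k+1))$. The semigroup is minimal and proximal. The class
$\F$ of coordinate functions and constants $0,1$ is invariant, continuous
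and separates points, but is not universal Glivenko-Cantelli.

Let $Z_n=Y_n$ if $Y_n\in\{0,1\}$, and $Z_n=Z_{n-k}$ if $Y_n=c_k$. Tracing
this rule backward in time a.s.\ leads to a letter $0$ or $1$. Thus
$X_n=(Z_n,Z_{n-1},\ldots)$ is a stationary trajectory that is a function
of the past noise, and condition 1 of Corollary \ref{cor:sync} holds. By
symmetry, each $Z_n$ is a fair bit.

The independent events $\{Y_n=c_k\mbox{ for some }k\ge n\}$ have
probability $1/(2n)$, so infinitely many of them occur a.s. At such a
time, the first coordinate of $W_nx$ is a copy of a coordinate of $x$. The
trajectories of $\mathbf{0}$ and $\mathbf{1}$ therefore differ in their
first coordinate infinitely often, contrary to the conclusions of Theorem
\ref{thm:top}. Similarly, conditionally on $\G_0$, the first coordinates
of $X_n$ and $X_n'$ differ with probability $1/2$ at each such time. By
Fatou's lemma, they differ infinitely often with probability at least
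$1/2$. Thus condition 3 of Corollary \ref{cor:sync} fails, and so does the
conclusion of Theorem \ref{thm:main}, from which it was derived.

\subsection{An example without exponential decay of distances}

For $j\ge1$ and $b\in\{0,1\}$, let $g_{j,b}$ set the $j$th coordinate
equal to $b$, and choose this map with probability $2^{-j-1}$. The
semigroup is minimal and proximal. The $1$-Lipschitz functions $X\to[0,1]$
form an invariant class that separates points and is compact in the
uniform norm. All assumptions of Theorem \ref{thm:top} are therefore
satisfied. However, the $j$th coordinate is touched by time $j^2$ with
probability at most $j^22^{-j}$. By the Borel-Cantelli lemma, a.s.\
$d(W_{j^2}\mathbf{0},W_{j^2}\mathbf{1})\ge2^{-j}$ for all large $j$, so the
distance does not decay exponentially.

\end{document}
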